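# How much data does adaptivity cost? Generalization guarantees for algorithms built from piecewise-structured subroutines

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik bound the sample complexity of tuning an algorithm whose performance on each instance is described by a list of $k$ boundary functions and one simple function per region. An algorithm rarely comes with such a list. It chooses each comparison on the basis of some earlier comparisons, and the list must be obtained by composing its subroutines. We ask how piecewise structure behaves under composition.

The answer is that $k$ should be replaced by the number $c$ of *chains* in the partial order that records which comparisons depend on which. If the boundaries have dual VC-dimension $d$ and the pieces have dual pseudo-dimension $a$, then the pseudo-dimension is $O(a+d\log c)$. This is tight for every partial order. The main ingredient is a Sauer lemma for partially adaptive tests, which assumes no geometric structure. It also classifies all infinite boundary classes: the worst-case pseudo-dimension is logarithmic in the number of comparisons, logarithmic in the number of chains, or infinite. We give applications to dynamic programming, computational biology, and convex polytopes.

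## 1 Introduction

In data-driven algorithm design, parameters are chosen by running an algorithm on training instances from an unknown distribution [16]. The number of instances needed is controlled by the pseudo-dimension of the algorithm family. Balcan et al. [1] bound it through the *dual functions*, which give the performance on one instance as a function of the parameters. Suppose that $k$ boundary functions from a class $\mathcal G$ cut the parameter space into regions on which the dual function agrees with members of a class $\mathcal F$. Then the pseudo-dimension is $\tilde O(a+d\log k)$, where $d=\mathrm{VCdim}(\mathcal G^*)$ and $a=\mathrm{Pdim}(\mathcal F^*)$.

One of their applications behaves very differently from the others. Progressive sequence alignment runs a pairwise aligner at each node of a binary guide tree, on inputs produced by the node's children. Each call is piecewise structured, but its boundaries depend on what both children did. Balcan et al. overlay the children's partitions and add new boundaries for every resulting region. This raises the number of boundaries to the power $d$ at each level, so their pseudo-dimension bound is exponential in the depth $\eta$.

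Counting regions one level at a time, as is done for neural networks [6], reduces this to $O(d\eta(\eta+\log k))$ for subroutines with $k\ge2$ boundaries. That argument charges every subroutine for all the subroutines on earlier levels, including those whose outputs never reach it. We therefore ask:

> Given only the pattern of dependence among an algorithm's comparisons and the complexity of a single comparison, how much data can tuning require?

### 1.1 Our contributions

We describe the pattern of dependence by a finite partially ordered set (poset) $V$ of *steps*. Each step evaluates one boundary function, chosen using the outcomes of the steps below it. Let $c$ be the number of chains in $V$ and $h$ its height.

**A Sauer lemma for posets.** Sauer's lemma says that $k$ fixed boundaries produce at most $(k+1)^d$ outcomes. We show that the steps of $V$ produce at most $c^{O(d)}$ outcomes. More precisely, they produce at most
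$$(1+c/d)^d\cdot O\!\left(1+\tfrac1h\log(1+c/d)\right)^{2dh}$$
outcomes (Lemma 3.4). For fixed $h$ and $d$, this is $c^d$ up to a polylogarithmic factor.

**A tight guarantee for every dependence pattern.** The pseudo-dimension is $O(a+d\log c)$ (Theorem 3.3). For every $V$, $a$, and $d$, some family has pseudo-dimension at least $a+d\lfloor\log_2c\rfloor$, with a matching lower bound on the sample size of any tuning procedure (Theorem 3.11). For a binary tree of subroutines, the answer is $\Theta(a+d\eta\log(k+1))$.

**A classification of boundary classes.** Fix any infinite class $\mathcal G$ and use constant pieces. As a function of $V$, the worst-case pseudo-dimension is $\Theta(\log(|V|+1))$, $\Theta(\log c)$, or infinite (Theorem 3.12). Thus, for classes of finite VC-dimension, adaptivity either costs only a constant factor or replaces the number of steps by the number of chains.

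**Proof insights.** We try to identify a random hidden parameter by asking it questions. We do not know which tests it performs, so we ask a random sample of the tests performed by a second parameter that is consistent with the answers so far. A wrong outcome changes the tests at the steps above it. We therefore give each step a weight much larger than the total weight above it, and these weights count chains. A weighted count of shattered sets measures the information gained. It charges a change of tests only for the weight of the tests that changed.

**Parameterized dynamic programs and polytopes.** Consider exact optimization over $n$ variables with bounded domains, bounded treewidth, and $d$ real-valued features, as in Viterbi decoding. Its worst-case pseudo-dimension is $\Theta(d\log n)$, where level-by-level counting gives $O(d\log^2n)$. The upper bound extends to nonlinear scores. We also show that $n$ points of $\mathbb R^d$, combined by Minkowski sums and convex hulls, form a polytope with $n^{O(d)}$ vertices. Eppstein [12] left the existence of such a bound open.

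Finally, we improve two applications in [1]. For progressive alignment, the dependence on depth drops from exponential to linear. For topologically associating domains, the bound drops from $O(n^2)$ to $O(\log^2n)$. These two improvements do not need the full strength of our theorem.

### 1.2 Additional related research

**Generalization for adaptive computations.** Goldberg and Jerrum [14] bound the VC-dimension in terms of running time. Bartlett, Indyk, and Wagner [7] use the number of distinct predicates that can ever be evaluated, which is the quantity that is hard to bound under composition. Cheng and Basu [11] treat sequential decisions. Balcan, Prasad, Sandholm, and Vitercik [5] exploit local dependence in tree search, where a decision depends on a single path of earlier decisions. The difficulty in our setting comes from merging many independent branches. Other recent work widens the range of admissible boundaries to Pfaffian and semi-algebraic settings [4, 19].

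**Adaptive Sauer lemmas.** Bhaskar [8] bounds the number of outcomes of fully adaptive tests using the Littlestone dimension. That dimension is infinite even for thresholds on a line. To our knowledge, no earlier result bounds partially adaptive tests in terms of the VC-dimension and the number of chains.

**Parametric optimization.** Recursive halving for one-parameter shortest paths goes back to Gusfield [17]. Gajjar and Radhakrishnan [13] extend it to three parameters, and explain why bounds along lines do not imply bounds in higher dimensions. Pachter and Sturmfels [20] obtain polynomial bounds for a fixed number of small integer features. We assume no integrality.

**Borrowed ideas.** Counting shattered sets is Pajor's method [21]. Weighted counts of shattered sets were used as a potential by Alon, Hanneke, Holzman, and Moran [2]. Resampling a consistent parameter and bounding conditional variances come from the proofs of the packing lemma by Haussler [18] and Chazelle. Section 5 uses the formula balancing of Brent [10].

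## 2 Notation and problem statement

Let $\mathcal P$ be an arbitrary parameter space and $\mathcal X$ a set of instances. The parameter $\rho$ has utility $u_\rho(x)\in[0,H]$ on instance $x$. Write $\mathcal U=\{u_\rho:\rho\in\mathcal P\}$, and let $u_x(\rho)=u_\rho(x)$ be the dual function of $x$.

The pseudo-dimension $\mathrm{Pdim}(\mathcal U)$ is the largest $N$ for which there are instances $x_i$ and targets $z_i$ such that $(\mathbf 1[u_\rho(x_i)\ge z_i])_{i\le N}$ takes all $2^N$ values. With probability $1-\delta$ over $N$ independent instances, the average and expected utilities of every parameter differ by
$$O\!\left(H\sqrt{(\mathrm{Pdim}(\mathcal U)+\ln(1/\delta))/N}\right);$$
see [1, Section 2]. We therefore aim to bound the pseudo-dimension.

Fix boundary functions $\mathcal G\subseteq\{0,1\}^{\mathcal P}$ and piece functions $\mathcal F\subseteq\mathbb R^{\mathcal P}$.

- $d=\mathrm{VCdim}(\mathcal G^*)$ is the largest number of functions in $\mathcal G$ on which the parameters realize every binary pattern. Outside Section 3.3, we assume $1\le d<\infty$.
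- $a=\mathrm{Pdim}(\mathcal F^*)$ is the same quantity for the functions $\mathbf 1[f(\rho)\ge z]$, with $f\in\mathcal F$ and $z\in\mathbb R$.

Constant pieces have $a=0$, and thresholds on a line have $d=1$. Affine halfspaces in $\mathbb R^d$ have dual VC-dimension $d$.

A *chain* in a finite poset $(V,\prec)$ is a totally ordered subset, possibly empty. We write $c(V)$ for the number of chains. The *height* is the largest size of a chain, so it is at most $\log_2c(V)$. We write $V_v=\{u:u\prec v\}$.

## 3 Generalization guarantees for adaptive algorithms

**Definition 3.1.** A *test system* on $V$ assigns a function $g_{v,b}\in\mathcal G$ to every step $v\in V$ and every $b\in\{0,1\}^{V_v}$. The *transcript* $\tau_\rho\in\{0,1\}^V$ of a parameter $\rho$ is defined recursively by
$$\tau_\rho(v)=g_{v,b}(\rho),\qquad\text{where } b=\tau_\rho|_{V_v}.$$

**Definition 3.2.** A function $u:\mathcal P\to\mathbb R$ is *$(\mathcal F,\mathcal G,V)$-decomposable* if there are a test system on $V$ and functions $f_\tau\in\mathcal F$ such that $u(\rho)=f_{\tau_\rho}(\rho)$ for all $\rho$.

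The choice of a test may involve unlimited computation. When $V$ consists of $k$ incomparable steps, Definition 3.2 is the $(\mathcal F,\mathcal G,k)$-piecewise decomposability of [1], and $c(V)=k+1$.

**Theorem 3.3.** *Suppose each dual function $u_x$ is $(\mathcal F,\mathcal G,V_x)$-decomposable for a poset with at most $c\ge2$ chains. Then*
$$\mathrm{Pdim}(\mathcal U)=O(a+d\log c).$$
*If these posets have height at most $h\ge1$, then for every $\varepsilon>0$,*
$$\mathrm{Pdim}(\mathcal U)\le(1+\varepsilon)\,d\log_2c+O_\varepsilon(a+dh).$$

The theorem rests on the following lemma.

**Lemma 3.4 (Sauer lemma for posets).** *Consider a test system on a poset with at most $c$ chains and height at most $h\ge1$. Let $M$ be its number of distinct transcripts, and put $L=\ln(1+c/d)$. For every $A\ge1$,*
$$\ln M\le d\left(1+\frac6A\right)\bigl(L+h\ln(12A^2)\bigr).\tag{1}$$

Taking $A=1$ and $h\le\log_2c$ gives $M\le c^{O(d)}$. Taking $A=1+L/h$, and using $6L/A\le6h$ and $6\ln(12A^2)/A\le15$, gives
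$$M\le(1+c/d)^d\,\bigl(e^{12}(1+L/h)\bigr)^{2dh}.\tag{2}$$

*Proof of Theorem 3.3.* Suppose $x_1,\dots,x_N$ are shattered with targets $z_1,\dots,z_N$. Their test systems together form a test system on the disjoint union of their posets. This union has at most $Nc$ chains and height at most $h$.

Fix $\gamma\in(0,1)$. Among parameters with a given joint transcript, each $u_{x_i}$ equals a fixed function in $\mathcal F$. By Sauer's lemma, these parameters realize at most
$$\sum_{j\le a}\binom Nj\le\gamma^{-a}(1+\gamma)^N\le\gamma^{-a}e^{\gamma N}$$
patterns relative to the targets. Also, $1+Nc/d\le(c/\gamma)e^{\gamma N/d}$. All $2^N$ patterns occur, so (1) gives
$$N\ln2\le\left(1+\frac6A\right)\left(d\ln\frac c\gamma+\gamma N+dh\ln(12A^2)\right)+a\ln\frac1\gamma+\gamma N.$$
Hence
$$(\ln2-8\gamma)N\le(1+6/A)\,d\ln c+O_{A,\gamma}(a+dh).$$
Choosing $A$ large and $\gamma$ small proves the second assertion. The first follows by taking $h=\lfloor\log_2c\rfloor$. ∎

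### 3.1 Proof of the Sauer lemma for posets

Let $Q$ be the finite set of pairs $q=(v,b)$, which we call *tests*, and write $q(\rho)=g_{v,b}(\rho)$. The test that $\rho$ performs at step $v$ is
$$q_v^\rho=(v,\tau_\rho|_{V_v}).$$
Any test can be evaluated at any parameter, whether or not that parameter performs it.

A nonempty set $Y\subseteq\mathcal P$ *shatters* $S\subseteq Q$ if it realizes every pattern on $S$. This forces $|S|\le d$. The *cells* of $R\subseteq Q$ in $Y$ are the classes of parameters in $Y$ that agree on $R$. For weights $w:Q\to[0,\infty)$, put $|w|=\sum_qw(q)$ and
$$\Phi(Y,w)=\sum_{S\text{ shattered by }Y}\ \prod_{q\in S}w(q).$$
This potential is multilinear and nondecreasing in $w$, and $1\le\Phi(Y,w)\le e^{|w|}$.

**Lemma 3.5.** *The potential has the following properties.*

1. *$\Phi(Y,\lambda w)\le\lambda^d\Phi(Y,w)$ for $\lambda\ge1$.*
2. *$\Phi(Y,w+w')\le e^{|w'|}\Phi(Y,w)$ for $w'\ge0$.*
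3. *If $Y_1,\dots,Y_m$ are the cells of $R$ in $Y$, then $\sum_i\Phi(Y_i,w)\le\Phi(Y,w+\mathbf 1_R)$.*

*Proof.* Part 1 holds because shattered sets have size at most $d$.

For part 2, expand each product $\prod_{q\in S}(w(q)+w'(q))$. Subsets of shattered sets are shattered, so the total is at most $\Phi(Y,w)\prod_q(1+w'(q))$.

For part 3, first suppose that $R=\{q\}$ and that there are two cells. A set $S$ shattered by either cell omits $q$ and is shattered by $Y$. If both cells shatter $S$, then $Y$ also shatters $S\cup\{q\}$. The weight of this set under $w+\mathbf 1_{\{q\}}$ is at least the weight of $S$ under $w$, so it pays for the second occurrence of $S$. If there is one cell, the inequality follows from monotonicity. For general $R$, apply this argument one test at a time. ∎

The next lemma describes one stage of random questioning.

**Lemma 3.6.** *Let $\rho$ be uniform on a finite set $Y$. Independently, form $R$ by including each test $q$ independently with probability $p(q)=\min\{1,w(q)\}$. Let $Y'$ be the cell of $R$ containing $\rho$, and draw $\sigma$ uniformly from $Y'$. Then*
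$$\sum_qw(q)\Pr[q(\rho)\ne q(\sigma)]\le2d,\tag{3}$$
*and, for every $A\ge1$,*
$$\mathbb E\ln\frac{\Phi(Y',Aw)}{|Y'|}\le\ln\frac{\Phi(Y,Aw)}{|Y|}+\frac dA.\tag{4}$$

*Proof.* For fixed $R$, let $\nu(q,R)$ be the expected variance of $q(\rho)$ conditional on the values at $\rho$ of the tests in $R\setminus\{q\}$. Haussler's inequality (Lemma A.1) gives $\sum_{q\in R}\nu(q,R)\le d$.

Put $\nu_q=\mathbb E_R\,\nu(q,R)$. The event $q\in R$ is independent of $R\setminus\{q\}$, so $\sum_qp(q)\nu_q\le d$. Given $R$ and $Y'$, the parameters $\rho$ and $\sigma$ are independent and uniform on $Y'$. Therefore
$$\Pr[q(\rho)\ne q(\sigma)]=2(1-p(q))\nu_q.$$
Since $w(q)(1-p(q))\le p(q)$, inequality (3) follows.

A cell contains $\rho$ with probability proportional to its size. Lemma 3.5(3) thus gives
$$\mathbb E\left[\frac{\Phi(Y',Aw)}{|Y'|}\,\middle|\,R\right]\le\frac{\Phi(Y,Aw+\mathbf 1_R)}{|Y|}.$$
By multilinearity, the inequality $p\le w$, and Lemma 3.5(1),
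$$\mathbb E\,\Phi(Y,Aw+\mathbf 1_R)=\Phi(Y,Aw+p)\le(1+1/A)^d\,\Phi(Y,Aw).$$
Jensen's inequality now gives (4). ∎

*Proof of Lemma 3.4.* We may assume that $V$ is nonempty.

**Weights.** Put $K=6A^2$. Working from the top of $V$ downward, define
$$\mu(u)=1+K\sum_{v\succ u}\mu(v).\tag{5}$$
By induction, $\mu(u)$ is the sum of $K^{|C|-1}$ over the chains $C$ with least element $u$. Hence
$$Z:=\sum_u\mu(u)\le K^{h-1}c.$$
We measure how much the tests performed by two parameters differ by
$$\Delta(\rho,\sigma)=\sum_v\mu(v)\,\mathbf 1[q_v^\rho\ne q_v^\sigma].$$
This satisfies the triangle inequality and is at most $Z$. Set
$$T_0=\lceil\log_2(1+A^2Z/d)\rceil,\qquad T=T_0+h,\qquad\theta_t=2^{t-T_0}.$$
In particular, $\theta_0Z\le d/A^2$.

**The random process.** Let $Y_0$ contain one parameter for each transcript, so $|Y_0|=M$. Draw a hidden parameter $\rho$ and a guess $\sigma_0$ independently and uniformly from $Y_0$. At each stage $t=0,\dots,T-1$, do the following.

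1. Put $w_t(q_v^{\sigma_t})=\theta_t\mu(v)$ for every step $v$. Give all other tests weight zero.
2. Form $R_t$ by including each test $q$ independently with probability $\min\{1,w_t(q)\}$.
3. Let $Y_{t+1}$ be the cell of $R_t$ in $Y_t$ containing $\rho$. Draw $\sigma_{t+1}$ uniformly from $Y_{t+1}$.

A history $(\sigma_0,R_0,Y_1,\dots,Y_t,\sigma_t)$ has the same likelihood for every $\rho\in Y_t$, and likelihood zero for every other $\rho$. Conditional on the history, $\rho$ is therefore uniform on $Y_t$. Thus Lemma 3.6 applies at every stage.

We first show that the guesses perform nearly the right tests.

**Claim 3.7.** *Put $D_t=\theta_t\,\mathbb E\Delta(\rho,\sigma_t)$. Then $D_t\le d/A^2$ for all $t\le T$.*

*Proof.* We have $D_0\le\theta_0Z\le d/A^2$. Suppose the claim holds for $t$.

Let $B$ be the set of minimal steps at which the transcripts of $\rho$ and $\sigma_{t+1}$ differ. Every step counted by $\Delta(\rho,\sigma_{t+1})$ lies strictly above a member of $B$. By (5),
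$$\Delta(\rho,\sigma_{t+1})\le\sum_{u\in B}\sum_{v\succ u}\mu(v)\le\frac1K\sum_{u\in B}\mu(u).$$

At a step $u\in B$, the parameters $\rho$ and $\sigma_{t+1}$ perform the same test and obtain different outcomes. Either this test is $q_u^{\sigma_t}$, or $u$ is counted by $\Delta(\rho,\sigma_t)$. Hence
$$\theta_t\sum_{u\in B}\mu(u)\le\theta_t\Delta(\rho,\sigma_t)+\sum_qw_t(q)\,\mathbf 1[q(\rho)\ne q(\sigma_{t+1})].$$
Take expectations and apply (3). Since $\theta_{t+1}=2\theta_t$ and $D_t\le d$,
$$D_{t+1}\le\frac2K(D_t+2d)\le\frac{6d}K=\frac d{A^2}.\qquad∎$$

Next we bound the progress made in one stage.

**Claim 3.8.** *Put $\Psi_t=\ln\bigl(\Phi(Y_t,Aw_t)/|Y_t|\bigr)$, with $w_T$ defined as in item 1. Then*
$$\mathbb E\Psi_{t+1}\le\mathbb E\Psi_t+d(\ln2+4/A).$$

*Proof.* Let $w'$ equal $w_{t+1}$ outside the support of $w_t$, and zero on that support. Then
$$w_{t+1}\le2w_t+w',\qquad|w'|=\theta_{t+1}\Delta(\sigma_t,\sigma_{t+1}).$$
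The triangle inequality through $\rho$ and Claim 3.7 give
$$\mathbb E|w'|\le2D_t+D_{t+1}\le3d/A^2.$$
By parts 1 and 2 of Lemma 3.5,
$$\Psi_{t+1}\le A|w'|+d\ln2+\ln\frac{\Phi(Y_{t+1},Aw_t)}{|Y_{t+1}|}.$$
Take expectations and apply (4). ∎

**Claim 3.9.** *The set $Y_T$ always has exactly one element.*

*Proof.* Define the rank of $v$ as the largest size of a chain with greatest element $v$. We show by induction on $j$ that all transcripts in $Y_{T_0+j}$ agree on the steps of rank at most $j$. This is vacuous for $j=0$.

At stage $t=T_0+j$, we have $\theta_t\mu(v)\ge1$, so $R_t$ contains every test performed by $\sigma_t$. By the inductive hypothesis, all members of $Y_t$ perform the same test as $\sigma_t$ at each step of rank $j+1$. All members of $Y_{t+1}$ therefore have the same outcomes at those steps.

For $j=h$, the transcripts agree everywhere. Distinct members of $Y_0$ have distinct transcripts, so the claim follows. ∎

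We can now finish the proof. Claim 3.9 gives $\Psi_T\ge0$, while
$$\Psi_0\le A\theta_0Z-\ln M\le d/A-\ln M.$$
Summing Claim 3.8 over the stages yields
$$\ln M\le(T+1)\,d(\ln2+4/A)\le d(1+6/A)(T+1)\ln2.$$
Finally, $4A^2\le K$ implies
$$T+1\le h+2+\log_2(A^2K^{h-1})+\log_2(1+c/d)\le h\log_2(2K)+\log_2(1+c/d).$$
Since $2K=12A^2$, this proves (1). ∎

### 3.2 Lower bounds for every poset

Thresholds on a line already produce one transcript per chain.

**Lemma 3.10.** *For every finite poset $V$, there is a test system of thresholds $\mathbf 1[\rho\ge z]$ on $\mathbb R$ whose transcripts correspond to the $c(V)$ intervals cut out by $c(V)-1$ thresholds.*

*Proof.* Process the steps in a linear extension of $V$. We attach to each step $v$ a set $B_v$ of $c(V_v)$ previously unused real numbers, and maintain the following invariant. For every downward-closed set $W$ of processed steps, the classes of parameters with equal transcripts on $W$ are the intervals cut out by $\bigcup_{v\in W}B_v$. Classifying chains by their greatest element shows that the number of these intervals is
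$$1+\sum_{v\in W}c(V_v)=c(W).$$

To process $v$, choose an unused interior point $z$ in each of the $c(V_v)$ intervals for $V_v$. On that interval, let $v$ test whether $\rho\ge z$. The chosen points form $B_v$. Tests for histories that never occur can be assigned arbitrarily.

Suppose a downward-closed set $W$ of processed steps contains $v$. Then $W\setminus\{v\}$ is downward closed and contains $V_v$. Each of its intervals lies in one interval for $V_v$, and is split by step $v$ exactly when it contains the point chosen there. This preserves the invariant. ∎

Running this system on each coordinate of $\mathbb R^d$ gives $c(V)^d$ transcripts on a poset with at most $d\,c(V)$ chains. Thus the first factor in (2) is essentially optimal.

**Theorem 3.11.** *For every nonempty finite poset $V$ and integers $d\ge1$ and $a\ge0$, there are classes with $\mathrm{VCdim}(\mathcal G^*)=d$ and $\mathrm{Pdim}(\mathcal F^*)=a$, and a binary-valued family $\mathcal U$ with $(\mathcal F,\mathcal G,V)$-decomposable duals, such that*
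$$\mathrm{Pdim}(\mathcal U)\ge D:=a+d\lfloor\log_2c(V)\rfloor.$$
*For $\varepsilon<1/64$, finding an $\varepsilon$-optimal parameter with probability $0.99$ requires $\Omega(D/\varepsilon^2)$ samples on some distribution.*

*Proof.* Let $\mathcal P=\mathbb R^d\times\{0,1\}^a$. Let $\mathcal G$ consist of thresholds on the real coordinates. Let $\mathcal F$ consist of the constants, the binary coordinates, and their complements. In each class, a shattered set contains at most one function per coordinate, so the dimensions are as stated.

Number the intervals of Lemma 3.10 starting from zero. For each $i\le d$ and $j\le\lfloor\log_2c(V)\rfloor$, create an instance whose utility is the $j$th lowest bit of the number of the interval containing $\rho[i]$. Create $a$ further instances whose utilities are the binary coordinates. These $D$ instances are shattered.

Now give each instance a twin with the complementary utility. A distribution on instances is then a distribution on labeled points from a shattered set of size $D$, and expected utility is classification accuracy. The sample bound is the agnostic learning lower bound [3, Theorem 5.2]. ∎

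When $h=o(\log c)$ and $a=o(d\log c)$, Theorems 3.3 and 3.11 agree even in the leading constant.

### 3.3 A classification of boundary classes

We now fix $\mathcal G$ and vary the poset. Let $\Gamma_{\mathcal G}(V)$ be the supremum of the pseudo-dimensions of families whose duals are $(\mathcal F,\mathcal G,V)$-decomposable with constant pieces.

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal G^*)$ is the largest $\ell$ such that some test system on $\ell$ totally ordered steps has $2^\ell$ transcripts. Using incomparable steps instead gives the VC-dimension.

**Theorem 3.12.** *Let $\mathcal G$ be any infinite class of boundary functions. The following hold for all nonempty finite posets $V$, with constants depending only on $\mathcal G$.*

1. *If $\mathrm{Ldim}(\mathcal G^*)<\infty$, then $\Gamma_{\mathcal G}(V)=\Theta(\log(|V|+1))$.*
2. *If $\mathrm{VCdim}(\mathcal G^*)<\infty$ and $\mathrm{Ldim}(\mathcal G^*)=\infty$, then $\Gamma_{\mathcal G}(V)=\Theta(\log c(V))$.*
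3. *If $\mathrm{VCdim}(\mathcal G^*)=\infty$, then $\Gamma_{\mathcal G}(V)=\infty$.*

*Proof.* A test system with $M$ transcripts gives $\Gamma_{\mathcal G}(V)\ge\lfloor\log_2M\rfloor$: number the transcripts and create one instance for each bit.

In case 1, let $\ell$ be the Littlestone dimension. The tests for $N$ instances form a decision tree of depth $N|V|$. If the instances are shattered, Lemma A.2 gives $2^N\le(N|V|+1)^\ell$, which proves the upper bound. For the lower bound, only finitely many binary functions are constant on every part of a given finite partition. Since $\mathcal G$ is infinite, we can successively choose $|V|$ functions that each split an existing part. They give at least $|V|+1$ transcripts without adaptivity.

In case 2, the upper bound is Theorem 3.3. Put $c=c(V)$. By Lemma A.3, there are parameters $\rho_1,\dots,\rho_c$ and functions $g_1,\dots,g_c\in\mathcal G$ with $g_i(\rho_j)=\mathbf 1[i\le j]$. List the thresholds of Lemma 3.10 as $z_2<\dots<z_c$, and replace the test at $z_i$ by $g_i$. Then $\rho_j$ has the transcript of the $j$th interval, so there are at least $c$ transcripts.

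In case 3, take arbitrarily large shattered subsets of $\mathcal G$ and use their members as dual functions. ∎

### 3.4 Trees of subroutines

Our applications count chains through the following lemma.

**Lemma 3.13.** *Consider a rooted tree with $\kappa$ leaves and at most $\eta$ nodes on each root-to-leaf path. Each node runs a test system on a fixed poset with at most $c_0$ chains. The system may depend on the children's outputs, and the node's output is determined by those outputs and its own transcript. Then the whole computation is a test system on a poset with at most $\kappa c_0^\eta$ chains.*

*Proof.* Take the disjoint union of the nodes' posets, and place every step of a node below every step of its proper ancestors. Each chain lies along a root-to-leaf path and meets each node's poset in a chain. ∎

A subroutine with $k\ge1$ boundary functions has $c_0=k+1$. If the root's output determines the piece function, Theorem 3.3 gives
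$$\mathrm{Pdim}(\mathcal U)=O\bigl(a+d\log\kappa+d\eta\log(k+1)\bigr).$$
If the longest path has exactly $\eta$ nodes, the poset has at least $\max\{\kappa,(k+1)^\eta\}$ chains. By Theorem 3.11, the bound is therefore tight for every tree. For binary trees, $\log_2\kappa\le\eta$.

## 4 Parameterized dynamic programming algorithms

In this section, utility is an arbitrary bounded function of the instance and the returned solution. As in [1], we assume that the returned solution depends on the parameters only through the set of optimal solutions.

### 4.1 Optimization on graphs of bounded treewidth

A *labeling problem* has $n\ge2$ variables, each with at most $s\ge2$ values, and a collection of *factors*. A factor involves some of the variables and may forbid some of their joint values. To each allowed joint value it assigns a score, which is a real function of $\rho$. The goal is to maximize the total score over the feasible labelings, of which we assume there is at least one. The graph joining variables that share a factor has treewidth at most $\omega\ge1$.

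A *partial score* is the sum of the scores of some factors under one labeling that those factors allow. We assume that, for any two partial scores $f$ and $f'$, the values of some $r\ge1$ functions in $\mathcal G$ determine whether $f(\rho)>f'(\rho)$.

**Lemma 4.1.** *The set of optimal labelings is determined by the transcript of a test system on a poset $V$ that depends only on $n,s,\omega,r$ and satisfies*
$$\log c(V)=O\bigl((\omega\log s+\log r)\log n\bigr).$$

*Proof.* By Lemma A.4, there is a binary tree decomposition of depth $O(\log n)$ with bags of size at most $3\omega+3$. Assign each factor to one bag containing its variables.

Fix a node $t$ and a labeling $\alpha$ of its bag. Consider the extensions of $\alpha$ to the variables in the subtree of $t$ that are allowed by the factors assigned to this subtree. Let $O_t(\alpha)$ consist of those extensions that maximize the total score of these factors.

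Once all the sets $O_t(\alpha)$ are known, node $t$ takes the lexicographically first member of each nonempty set. It compares the partial scores of all ordered pairs of these representatives, using at most $k=rs^{6\omega+6}$ tests.

The children's sets and comparisons determine the parent's sets by the usual recurrence. If a factor at $t$ forbids $\alpha$, then $O_t(\alpha)$ is empty. Otherwise, its members are obtained by choosing, for each child $t'$, a member of a highest-scoring nonempty set $O_{t'}(\alpha')$ among those with $\alpha'$ compatible with $\alpha$. At the root, the comparisons determine all optimal labelings.

Pad the tree to a complete binary tree with $k$ tests per node, and apply Lemma 3.13. ∎

**Corollary 4.2.** *The pseudo-dimension of exact labeling is $O\bigl(d(\omega\log s+\log r)\log n\bigr)$. For scores that are affine in $\rho\in\mathbb R^d$, with arbitrary real coefficients, it is $O(d\omega\log s\log n)$.*

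For fixed $s$ and $\omega$, the affine bound is tight. Give independent binary variables $y_1,\dots,y_n$ the scores $y_j(\rho[i]-j)$. As $\rho[i]$ varies, $\sum_jy_j$ takes every value from $0$ to $n$ at the optimum. Instances whose utilities read one bit of this sum, for one coordinate $i$, form a shattered set of size $d\lfloor\log_2(n+1)\rfloor$.

### 4.2 Progressive multiple sequence alignment

The input consists of $\kappa\ge2$ sequences of length at most $n$ and a binary guide tree of depth at most $\eta$. Each internal node aligns its children's consensus sequences by maximizing a weighted sum of $d$ features. Its own consensus has one letter per column of that alignment. These pairwise alignments determine the output. Balcan et al. [1] prove a pseudo-dimension bound of $O(d^{\eta+1}n\kappa\log(n\kappa)+d^{\eta+2})$.

**Corollary 4.3.** *Progressive alignment has pseudo-dimension $O(d\eta n\kappa)$ for arbitrary features. For substitution scores and affine gap penalties, it has pseudo-dimension $O(d\eta\log^2(n\kappa))$.*

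*Proof.* The two strings at any node have total length at most $m=n\kappa$. An alignment is a word of length at most $m$ over three column types, so there are fewer than $3^{m+1}$ alignments. Comparing all ordered pairs gives $\log c_0=O(m)$.

With substitution scores and affine gaps, pairwise alignment is a labeling problem on a path of $m$ variables. Variable $j$ records the type of column $j$ and the lengths of the two prefixes consumed by the first $j$ columns, or records that the alignment has ended. Thus $s=O(m^2)$, and Lemma 4.1 gives $\log c_0=O(\log^2m)$.

In both cases, apply Lemma 3.13 and Theorem 3.3. ∎

### 4.3 Prediction of topologically associating domains

The algorithm studied in [1] chooses disjoint intervals $[i,j]\subseteq[n]$, with $i<j$, to maximize $\sum\beta_{ij}(j-i)^{-\rho}$. The coefficients $\beta_{ij}$ depend only on the instance, and $\rho\ge0$. The bound proved there is $O(n^2)$.

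**Corollary 4.4.** *This family has pseudo-dimension $O(\log^2n)$.*

*Proof.* Label each position with an interval containing it, or with a blank. Require two consecutive labels to be equal whenever either is an interval containing both positions. Charge each interval's score at its first position. This is a labeling problem with $\omega=1$ and $s\le n^2+1$.

A difference of partial scores has the form $\sum_{\ell\le n}\alpha_\ell\ell^{-\rho}$. By Rolle's theorem, it either vanishes identically or has at most $n$ real zeros. Its sign is determined by the tests $\mathbf 1[\rho>z]$ and $\mathbf 1[\rho\ge z]$ at these zeros. All such tests are nested, so Corollary 4.2 applies with $d=1$ and $r=2n$. ∎

## 5 Polytopes built by sums and hulls

Write $X\oplus Y$ for the Minkowski sum of two polytopes and $X\uplus Y$ for the convex hull of their union. Eppstein [12, Section 2] observed that a formula combining $n$ points in the plane with these operations has at most $n$ vertices. He left open whether higher dimensions admit a polynomial bound with an exponent linear in the dimension.

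**Corollary 5.1.** *A formula over $\oplus$ and $\uplus$ with $n\ge2$ leaves, each a point of $\mathbb R^d$, defines a polytope with $n^{O(d)}$ vertices.*

*Proof.* We construct a system of halfspace tests with at most $n^5$ chains whose transcript at $\rho$ determines a point of the polytope maximizing $\rho\cdot y$. For one leaf, no test is needed.

For $n\ge2$, choose a subformula $G$ with between $n/3$ and $2n/3$ leaves. Since $\oplus$ distributes over $\uplus$, the polytope equals
$$(G\oplus S)\uplus B.$$
Here $S$ is the Minkowski sum of the other arguments of the $\oplus$ operations on the path from $G$ to the root. The formula $B$ is obtained by replacing $G$ with the empty set and simplifying. Either $S$ or $B$ may be absent. Each of $G$, $S$, and $B$ has at most $2n/3$ leaves.

Run their systems side by side. Above all their steps, add one test comparing the maximizer for $G\oplus S$ with the maximizer for $B$. By induction, the number of chains is at most $2\cdot3(2n/3)^5\le n^5$.

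Every vertex is the unique maximizer for some $\rho$, so the number of vertices is at most the number of transcripts. Apply Lemma 3.4. ∎

The exponent must be linear in $d$. For fixed $d$, a sum of $\lfloor n/2\rfloor$ generic segments has $\Omega(n^{d-1})$ vertices.

## 6 Subsumption of prior generalization guarantees

For $k$ incomparable steps, Theorem 3.3 gives $O(a+d\log(k+1))$, which recovers the main theorem of [1]. For successive rounds of $k_1,\dots,k_T$ tests, the number of chains is $\prod_t(k_t+1)$, and the bound is
$$O\!\left(a+d\sum_t\log(k_t+1)\right).\tag{6}$$
This recovers the guarantee of Cheng and Basu [11] for sequential decisions with linear scores.

Conversely, Theorem 3.3 does not follow from (6) by choosing the rounds well. Consider a complete binary tree with $h$ levels and one step per node. It has at most $4^h$ chains, so with constant pieces our bound is $O(dh)$. We claim that every schedule placing children before their parents has
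$$\sum_t\log_2(k_t+1)=\Omega(h^2).$$

This is immediate if there are at least $h^2$ nonempty rounds. Otherwise, call a node at depth $j$ *exceptional* if its round has fewer than $2^j/(2h^3)$ tests. At most a $1/(2h)$ fraction of each level is exceptional, so some root-to-leaf path has no exceptional node. Its nodes lie in distinct rounds, which contribute at least
$$\sum_{j=0}^{h-1}\bigl(j-\log_2(2h^3)\bigr)=h^2/2-O(h\log h).$$

## 7 Conclusions

The worst-case statistical cost of composing piecewise-structured subroutines is the dual VC-dimension of a comparison times the logarithm of the number of chains of dependent comparisons. This holds for every dependence pattern. For a fixed boundary class of finite VC-dimension, the number of chains remains the right measure unless the class has finite Littlestone dimension.

Two questions remain. We do not know whether the second factor in (2) can be replaced by $2^{O(dh)}$. Also, our lower bounds range over all algorithms with a given dependence pattern, so they do not show that Corollaries 4.3 and 4.4 are tight for those particular biological algorithms.

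## References

[1] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? STOC, 2021. arXiv:1908.02894.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[3] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[4] M.-F. Balcan, A. T. Nguyen, and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367.

[5] M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Improved sample complexity bounds for branch-and-cut. CP, 2022.

[6] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[7] P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. COLT, 2022.

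[8] S. Bhaskar. Thicket density. arXiv:1702.03956.

[9] H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 1998.

[10] R. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 1974.

[11] H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636.

[12] D. Eppstein. The parametric closure problem. arXiv:1504.04073.

[13] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. FOCS, 2019. arXiv:1811.05115.

[14] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[15] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[16] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

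[17] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, UC Berkeley, 1980.

[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

[19] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

[20] L. Pachter and B. Sturmfels. Parametric inference for biological sequence analysis. *PNAS*, 2004.

[21] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.

## A Helpful lemmas

We use the following known results.

**Lemma A.1 (Haussler [18]).** *If a random vector $\xi\in\{0,1\}^m$ is supported on a set of VC-dimension at most $d$, then*
$$\sum_{i=1}^m\mathbb E\,\mathrm{Var}\bigl(\xi_i\mid(\xi_j)_{j\ne i}\bigr)\le d.$$

**Lemma A.2 (Bhaskar [8]).** *Suppose $\mathrm{Ldim}(\mathcal G^*)=\ell$. In a binary decision tree of depth $m$ with tests from $\mathcal G$, at most $\sum_{j\le\ell}\binom mj\le(m+1)^\ell$ leaves are reached by some parameter.*

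**Lemma A.3 (Shelah and Hodges; see [15]).** *If $\mathrm{Ldim}(\mathcal G^*)=\infty$, then for every $m$ there are $\rho_1,\dots,\rho_m\in\mathcal P$ and $g_1,\dots,g_m\in\mathcal G$ such that $g_i(\rho_j)=\mathbf 1[i\le j]$.*

**Lemma A.4 (Bodlaender; see [9]).** *Every graph with $n\ge2$ vertices and treewidth at most $\omega$ has a rooted binary tree decomposition of width at most $3\omega+2$ and depth $O(\log n)$, where the implied constant is absolute.*
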